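# Discrepancy-Minimizing Re-weighting Can Fail Without Any Domain Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard approach to domain adaptation re-weights a labeled sample of size $m$ so as to minimize its $H\Delta H$-distance to an unlabeled target sample of size $n$, and then minimizes the weighted error. Ben-David, Lu, Luu and Pál showed that this can fail on a task whose source and target are far apart and disagree on the labels. We show that it can fail just as badly when the source and target are *the same distribution* and the labels are deterministic.

For decision stumps over $\mathbb R^3$ we construct a single task on which some stump has error close to 0. Nevertheless, for infinitely many $m$ and all $n\ge m$, with high probability *every* optimal re-weighting leads to error close to 1. The method is therefore inconsistent, however ties are broken.

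We also show that capping the weights and optimizing approximately do not, in general, repair it. For a class of VC dimension at most $d+1$, a task depending on $m$, and $n\ge m\log^2 m$, the failure persists with weights capped at $B/m$ and an optimization tolerance of order $m^{-1/2-1/(2d)}$. The approximation error in this task is about $2/B$.

## 1 Introduction

A domain adaptation (DA) learner receives labeled examples from a source distribution and unlabeled examples from a target distribution. It can be conservative, and run empirical risk minimization (ERM) on the labeled sample alone. Alternatively, it can first re-weight the labeled examples to make them resemble the unlabeled ones. A principled version of the second option chooses the weights that minimize the distance appearing in the DA error bounds (Mansour et al., 2009).

Ben-David et al. (2010) showed that this choice is risky. In their Example 8, conservative ERM is nearly perfect while the error after re-weighting tends to 1. That example violates two of the three assumptions they study: the marginals are far apart, and covariate shift fails. One may therefore blame the task rather than the method. This leaves two questions:

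- How closely must the source and target be related for re-weighting to be safe?
- Does it become safe if the weights are bounded, or if the distance is only approximately minimized?

We show that even equality of the two distributions is not enough. Conservative ERM then enjoys the usual agnostic PAC guarantee, so the re-weighting step alone causes the failure.

### 1.1 Related work

The $H\Delta H$-distance comes from (Kifer et al., 2004; Ben-David et al., 2006). Minimizing it over sample weights was proposed in (Mansour et al., 2009) and developed for regression in (Cortes and Mohri, 2014). The closest negative result is the example of (Ben-David et al., 2010) described above. Awasthi et al. (2023) warn that the first stage of the method may give large weights to some points and so mislead the second stage. They optimize the weights and the hypothesis jointly, with penalties on the weights. Our theorems concern the two-stage method.

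Other negative results use a difference between the source and the target. This is true of the lower bounds of (Ben-David and Urner, 2012), the failure of importance weighting in (Cortes et al., 2010), and the counterexamples to invariant representations in (Zhao et al., 2019; Johansson et al., 2019). For two samples from one distribution, Smirnov and Vershynin (2025) show that discarding a few points can greatly reduce their discrepancy over boxes. We know of no earlier example in which minimizing the $H\Delta H$-distance between such samples destroys learning.

Our constructions adapt two known ideas. De Loera and Onn (2006) proved that three-way tables with prescribed line sums can express arbitrary linear programs. Lemma 2 is an elementary encoding in that spirit, with the size and stability bounds that we need. The variance computation in Theorem 2 is a version of the standard $L_2$ discrepancy bound for finite geometries (see Matoušek, 1999).

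### 1.2 Our Results

Theorem 1 answers the first question. For decision stumps on three features, there is a fixed task without shift on which every optimal re-weighting gives error near 1, with high probability, at infinitely many sample sizes $m$. This holds for $n=m$, and no additional amount of unlabeled data helps.

Theorem 2 addresses the second question, using specially constructed classes, tasks that depend on $m$, and $n\ge m\log^2m$. For every $a>1/2$ it gives a VC class on which all weightings within $m^{-a}$ of the optimum fail. It also shows that a cap of $B/m$ on the weights permits error about $1-2/B$ when the approximation error is about $2/B$. Neither the exponent $1/2$ nor the order $1/B$ can be improved.

Section 2 sets up notation, and Section 3 describes the method and the guarantees it does have. Section 4 constructs the tasks, and Section 5 proves the theorems.

## 2 Preliminary Definitions and Notation

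Let $X$ be a domain and $H$ a class of functions from $X$ to $\{0,1\}$. We identify a hypothesis with the set on which it equals 1. We write $\delta_x$ for the unit mass at $x$.

**Definition 1 (Task without Shift).** A *task without shift* is a distribution $P$ over $X$ together with a labeling function $f:X\to\{0,1\}$. The learner receives a sample $L$ of $m$ points labeled by $f$, and an independent unlabeled sample $U$ of $n$ points. Both are drawn i.i.d. from $P$.

We denote the empirical distribution of $U$ by $\hat U$. For a distribution $\mu$ over $X$, let $\mathrm{Err}^\mu(h)=\mu(h\ne f)$. The *approximation error* is $\mathrm{Err}^P(H)=\inf_{h\in H}\mathrm{Err}^P(h)$.

**Definition 2 (Discrepancy).** Let $H\Delta H$ be the collection of symmetric differences of members of $H$. The *discrepancy* between two distributions is
$$\mathrm{disc}(\mu,\nu)=\sup_{A\in H\Delta H}|\mu(A)-\nu(A)|.$$
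This is half of the distance $d_{H\Delta H}$ of (Ben-David et al., 2010).

In a task without shift, covariate shift holds, the source and target are at distance 0, and their density ratio is identically 1. The best joint error $\lambda_H$ on the two domains is $2\,\mathrm{Err}^P(H)$.

## 3 The Re-weighting Method and Its Guarantees

**Definition 3 (Re-weighting).** A *weighting* is a probability vector $w=(w_1,\dots,w_m)$, viewed as a distribution over the points of $L$. It is *$\tau$-optimal* if
$$\mathrm{disc}(w,\hat U)\le\min_{w'}\mathrm{disc}(w',\hat U)+\tau .$$
We write $h_w$ for any minimizer of $\mathrm{Err}^w$ over $H$. The *re-weighting method* outputs $h_w$ for a $0$-optimal $w$.

All statements about $h_w$ hold for every choice of the minimizer.

**Lemma 1.** *Let $w$ be a weighting.*

*(a) For every $h\in H$, $\ \mathrm{Err}^P(h_w)\le \mathrm{Err}^P(h)+2\,\mathrm{Err}^w(h)+\mathrm{disc}(w,P)$.*

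*(b) If $\emptyset\in H$, then $\mathrm{Err}^P(h_w)\ge P(f=1)-2w(f=1)-\mathrm{disc}(w,P)$.*

*Proof.* We have $w(h_w\Delta h)\le\mathrm{Err}^w(h_w)+\mathrm{Err}^w(h)\le2\,\mathrm{Err}^w(h)$. Hence
$$|\mathrm{Err}^P(h_w)-\mathrm{Err}^P(h)|\le P(h_w\Delta h)\le 2\,\mathrm{Err}^w(h)+\mathrm{disc}(w,P).$$
This gives (a). Taking $h=\emptyset$ gives (b). □

Suppose that $H$ has finite VC dimension and $n\ge m$. By uniform convergence, both empirical distributions have expected discrepancy $O(m^{-1/2})$ from $P$. This places three limits on any negative result.

1. If $f\in H$, the re-weighting method has expected error $O(m^{-1/2})$, by part (a).
2. If $\tau\sqrt m\to\infty$, the uniform weighting is $\tau$-optimal with probability tending to 1, and it recovers conservative ERM.
3. If all $w_i\le B/m$ for a fixed $B$, and $\mathrm{disc}(w,\hat U)\to0$, part (a) bounds the error by $(2B+1)\mathrm{Err}^P(H)+o(1)$ in probability.

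Our theorems come arbitrarily close to the first limit, arbitrarily close to the exponent in the second, and within a constant factor of the third.

## 4 Constructing Pitfalls Without Shift

A *decision stump* over $\mathbb R^3$ is a set $\{x:x_i<t\}$ or its complement, where $t\in[-\infty,\infty]$. Our stump tasks are supported on $\mathbb N^3$. A *line* is a subset of $\mathbb N^3$ obtained by fixing two coordinates. The *line sums* of a signed measure are its values on lines, that is, its two-dimensional marginals. We use two facts about stumps.

**(F1)** Signed measures with equal line sums agree on $H\Delta H$. This holds because each set in $H\Delta H$ depends on at most two coordinates.

**(F2)** For distributions $\mu,\nu$ on $\mathbb N^3$, every line sum of $\mu-\nu$ is at most $6\,\mathrm{disc}(\mu,\nu)$ in absolute value. Indeed, $2\cdot1_{h\cap h'}=1_h+1_{h'}-1_{h\Delta h'}$, and the indicator of a line is a signed sum of four indicators of sets $h\cap h'$.

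**Example 4 (A Tie).** On $\{0,1\}^3$, give each even corner mass $(1-\eta)/4$ and label 1. Give each odd corner mass $\eta/4$ and label 0. Moving equal amounts of mass from all even corners to all odd corners preserves the line sums, and no other change on the cube does. So the uniform distribution on the odd corners has discrepancy 0 from $P$, although it consists entirely of the minority label.

This is only a tie, since $P$ itself does equally well. If one even corner were missing from $L$, the bad weighting would become the only exact match to $P$. But the corners are too heavy to be missed. We need points that are light enough to be missed, and whose absence still forces a large movement of mass. The next lemma lets us design this effect using linear equations.

**Lemma 2 (Encoding Linear Equations).** *Let $M$ be an integer matrix with countably many rows (equations $E$) and columns (variables $e$), and with finitely many nonzero entries in each row and column. Suppose that $D_e=\sum_E|M_{Ee}|\ge1$ for all $e$. Then there are points $T_E\in\mathbb N^3$ and functions $v_e:\mathbb N^3\to\mathbb Z$ with disjoint supports such that the following hold.*

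*(a) $\|v_e\|_1=13D_e$. Whenever $M_{Ee}\neq0$, there is a point $p_{Ee}$ with $v_e(p_{Ee})=-M_{Ee}$. All other nonzero values of $v_e$ are $\pm1$, and $-1$ occurs among them.*

*(b) $v_e$ has the same line sums as $-\sum_EM_{Ee}\delta_{T_E}$.*

*(c) Let $\sigma$ be finitely supported in $\bigcup_e\mathrm{supp}\,v_e$, with all line sums at most $\theta$ in absolute value. Then there are reals $\varphi(e)$ such that, for all $e$ and $E$,*
$$|\sigma-\varphi(e)v_e|\le7D_e^2\theta\ \text{ on }\mathrm{supp}\,v_e,\qquad \Big|\sum_eM_{Ee}\varphi(e)\Big|\le8\theta\sum_{e:M_{Ee}\ne0}D_e^2 .$$

*Proof.* Give each equation three integers $a_E,b_E,c_E$, and set $T_E=(a_E,b_E,c_E)$. Give each variable $e$, with $D=D_e$, its own *private* integers $a_e,a'_e,b_1,\dots,b_{2D},c_1,\dots,c_{2D}$. Choose all these integers to be distinct. With $c_{2D+1}=c_1$, let
$$K=\sum_{j=1}^{2D}\delta_{b_j}\otimes(\delta_{c_j}-\delta_{c_{j+1}}).$$
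The matrix $K$ has zero row and column sums. Its $4D$ nonzero cells form one cycle with alternating signs.

List the equations containing $e$ as $E_1,\dots,E_D$, repeating each $E$ exactly $|M_{Ee}|$ times. Let $s_i$ be the sign of $M_{E_ie}$. Put $\beta_i=b_{2i-1}$. Put $\gamma_i=c_{2i-1}$ if $s_i=1$, and $\gamma_i=c_{2i}$ otherwise. Then $K(\beta_i,\gamma_i)=s_i$. Define
$$v_e=(\delta_{a_e}-\delta_{a'_e})\otimes K+\sum_{i=1}^Ds_i\Big[(\delta_{a_{E_i}}-\delta_{a_e})\otimes(\delta_{b_{E_i}}-\delta_{\beta_i})\otimes(\delta_{c_{E_i}}-\delta_{\gamma_i})-\delta_{T_{E_i}}\Big].$$
Each tensor product has zero line sums, which proves (b).

The contributions at $T_{E_i}$ and at $(a_e,\beta_i,\gamma_i)$ cancel. The remaining points are of four types:

1. the $4D$ points $(a'_e,b,c)$ with $(b,c)$ on the cycle;
2. one further point over each cell of the cycle, namely $(a_{E_i},\beta_i,\gamma_i)$ over $(\beta_i,\gamma_i)$, and $(a_e,b,c)$ over any other cell $(b,c)$;
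3. the $4D$ points $(a,\beta_i,c_{E_i})$ and $(a,b_{E_i},\gamma_i)$ with $a\in\{a_e,a_{E_i}\}$;
4. the points $p_{Ee}=(a_e,b_E,c_E)$, where the value is $-M_{Ee}$.

The first three types have values $\pm1$, and both signs occur in type 1. This proves (a). Every listed point has a private coordinate, so the supports are disjoint.

For (c), choose $\varphi(e)$ so that $\sigma'=\sigma-\varphi(e)v_e$ vanishes at one point of type 1. Call a line *private* if one of its fixed coordinates is private to $e$. Such a line contains no $T_E$ and meets no other support. Hence the sum of $\sigma'$ over it is at most $\theta$ in absolute value. We bound $|\sigma'|$ one type at a time.

- Consecutive points of type 1 share a private line with no other support point. Going around the cycle gives $|\sigma'|\le4D\theta$ on type 1.
- A point of type 2 lies on a private line whose only other support point has type 1. This gives $5D\theta$.
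- A point of type 3 lies on a line $(a,\beta_i,\cdot)$ or $(a,\cdot,\gamma_i)$ whose only other support point has type 2. This gives $6D\theta$.
- The line $(a_e,b_E,\cdot)$ contains $p_{Ee}$ and at most $D$ other support points, all of type 3. This gives $7D^2\theta$.

Finally, the support points on the line $(\cdot,b_E,c_E)$ are exactly the points $p_{Ee}$. Summing the first bound of (c) over this line gives the second. □

**Example 5 (A Chain of Levers).** Fix $\epsilon\in(0,1/2)$ and a large power of two $r_1$. Put $r_{k+1}=2^{r_k}$ and $t_k=3\log_2r_k$.

*The equations.* Take variables $y_0,y_1,\dots$ and equations $y_i-2y_{i+1}=0$. For each $k\ge1$, add variables $u_{k,1},\dots,u_{k,r_k^2}$, and replace the equation with $i=t_k$ by the pair
$$y_{t_k}-2r_k^2\sum_ju_{k,j}=0,\qquad y_{t_k+1}-r_k^2\sum_ju_{k,j}=0. \tag{1}$$
For every $c>0$, the system has the solution
$$\varphi^*(y_i)=c\,2^{-i},\qquad \varphi^*(u_{k,j})=c/(2r_k^7).$$
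Apply Lemma 2. We have $D_e\le3$ for $e=y_i$, and $D_e=3r_k^2$ for $e=u_{k,j}$.

*The points.* *Block $k$* consists of the variables $u_{k,j}$ and the variables $y_i$ with $r_{k-1}<i\le r_k$, where $r_0=-1$. Their supports contain $O(r_k^4)$ points, which we call the points of block $k$. In the support of each $u_{k,j}$, choose a point $z_{k,j}$ with value $-1$. We call these points *rare*.

*The distribution.* For $x\in\mathrm{supp}\,v_e$, let $\mu(x)=\varphi^*(e)\max\{-v_e(x),0\}$. Let $\alpha_k=1-\epsilon+\epsilon/(k+1)$ for $k\ge0$. For $x$ in block $k$, set
$$P(x)=\begin{cases}\alpha_k\,\mu(x)&\text{if $x$ is rare,}\\ \mu(x)+r_k^{-5}&\text{otherwise.}\end{cases}$$
The support of $y_i$ has $\mu$-mass at most $39c\,2^{-i}$. For each $k$, the supports of the $u_{k,j}$ have total $\mu$-mass at most $20c\,r_k^{-3}$. The added terms $r_k^{-5}$ sum to $O(1/r_1)$ over all points. Also, some point of $y_0$ has $\mu$-mass $c$. We can therefore choose $c$, between a positive absolute constant and 1, so that $P$ is a probability distribution.

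*The labels.* Let $C$ be the set of points at which one of $v_{y_0},\dots,v_{y_{t_1}}$ is negative, and let $f=1_C$. The mass bounds above give
$$P(C)\ge\mu(C)=1-O(1/r_1). \tag{2}$$
In particular, the constant stump 1 has error $O(1/r_1)$.

In our last example, the minority points form a small set that represents $P$ better than a random sample can.

**Example 6 (A Representative Minority).** Fix an integer $d\ge2$ and a real $B>2$. For each prime $q$, let $X_q=\mathbb F_q^{d-1}\times\mathbb F_q$, and let $X$ be the disjoint union of these sets. A *column* is a set $\{a\}\times\mathbb F_q$. A *graph* is a set $\{(a,g(a)):a\in\mathbb F_q^{d-1}\}\subseteq X_q$, where $g:\mathbb F_q^{d-1}\to\mathbb F_q$ is affine. The class $H_d$ consists of $\emptyset$, $X$ and all graphs.

Given $m$, use Bertrand's postulate to choose a prime $q$ with
$$(16m)^{1/d}<q\le2(16m)^{1/d}\le8m^{1/d}.$$
Let $s=\lceil q^{d-1}/\log^2q\rceil$, and let $\pi$ be the empirical distribution of $s$ independent uniform points of $\mathbb F_q^{d-1}$. There are at most $q^d$ affine hyperplanes $F$ in this space. By Bernstein's inequality and a union bound, we can fix $\pi$ so that all of them satisfy
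$$|\pi(F)-1/q|=O\Big(\sqrt{\tfrac{\log q}{qs}}+\tfrac{\log q}{s}\Big)=O(q^{-d/2}\log^3q).$$
Let $\nu=\pi\times\mathrm{Unif}(\mathbb F_q)$, and let $N$ be the support of $\nu$. Set
$$P=(1-2/B)\,\mathrm{Unif}(X_q)+(2/B)\,\nu .$$
Let $f$ be 0 on $N$ and 1 elsewhere. This task has the following properties.

1. *$H_d$ has VC dimension at most $d+1$.* Among any $d+1$ points on one graph, some point is an affine combination of the others. It then lies on every graph containing them. So $H_d\setminus\{X\}$ has VC dimension at most $d$, and adding one hypothesis adds at most one.
2. *$\mathrm{Err}^P(H_d)\le P(N)\le2/B+o(1)$*, as witnessed by the hypothesis $X$.
3. *Every graph in $X_q$ has mass $1/q$ under both $P$ and $\nu$*, since both are uniform within each column.
4. *$\mathrm{disc}(\nu,P)=O(q^{-1-d/2}\log^3q)$.* By property 3, only the intersections of distinct graphs matter. Such an intersection is either empty or has one point over each element of a hyperplane $F$. In the latter case its mass is $\pi(F)/q$ under $\nu$, and $1/q^2$ under $\mathrm{Unif}(X_q)$.

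## 5 Impossibility Results

**Theorem 1 (Inconsistency without Shift).** *Let $H$ be the class of decision stumps over $\mathbb R^3$. For every $\epsilon>0$ and every sufficiently large integer $m_1$, there are a task without shift $(P,f)$ and an infinite sequence $m_1<m_2<\cdots$ such that:*

1. *$\mathrm{Err}^P(H)\le\epsilon$.*
2. *For every $k$, for $m=m_k$ and every $n\ge m$, with probability $1-O(m^{-1/12})$, **every** $m^{-3}$-optimal weighting $w$ has $\mathrm{Err}^P(h_w)\ge1-\epsilon$.*

*Proof.* The idea is that $U$ contains rare points that are absent from $L$. Matching $\hat U$ without these points forces their variables to be positive. The chain of equations magnifies the change until almost no weight remains on $C$.

We may assume $\epsilon<1/2$, and it suffices to prove the bound $1-3\epsilon$. Use Example 5, with $r_1$ the power of two satisfying $r_1^6\le m_1<64r_1^6$. Put $m_k=r_k^6$ for $k\ge2$. Part 1 follows from (2). Below, $o(1)$ denotes a quantity that tends to 0 as $r_1\to\infty$, uniformly in $k$ and $n$.

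Fix $k$, and abbreviate $r=r_k$, $t=t_k$, $u_j=u_{k,j}$ and $z_j=z_{k,j}$. Let $Z=\{z_1,\dots,z_{r^2}\}$, and let $S$ be the set of points of blocks $1,\dots,k$. Then
$$\mu(Z)=c\,r^{-5}/2,\qquad P(Z)=\alpha_k\mu(Z),\qquad P(S^c)=O(2^{-r}).$$

*Step 1: typical samples.* Put $\kappa=r^{-1/3}$. With probability $1-O(r^{-1/2})=1-O(m^{-1/12})$, all of the following hold.

(i) Every $x\in S\setminus Z$ appears in $L$ and satisfies $|\hat U(x)/P(x)-1|\le\kappa$. Also, $|\hat U(Z)/P(Z)-1|\le\kappa$.

(ii) At most $64r$ points of $Z$ appear in $L$.

(iii) $\hat U(Z\cap L)\le r^{-1/2}P(Z)$ and $\hat U(S^c)\le2^{-r/2}$.

There are $O(r^4)$ sets in (i), each of mass $\Omega(r^{-5})$. This includes the rare points of earlier blocks, whose mass is $\Omega(r_{k-1}^{-7})$. As $n\ge m\ge r^6$, Chernoff bounds show that (i) fails with probability $O(r^4)e^{-\Omega(r^{1/3})}$. Since $mP(Z)\le32r$, (ii) fails with probability $e^{-\Omega(r)}$. Given any $L$ satisfying (ii), the expectation of $\hat U(Z\cap L)$ is at most $64P(Z)/r$. Markov's inequality now gives both parts of (iii).

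Assume (i)–(iii) from now on. They imply $\|\hat U-P\|_1=o(1)$.

*Step 2: an almost perfect weighting exists.* Let $\xi=\hat U(Z)/\mu(Z)$. For large $r_1$ and all $k$, we have $\alpha_{k-1}-\alpha_k=\epsilon/(k(k+1))\ge2\kappa$. Hence
$$\xi\le(1+\kappa)\alpha_k\le(1-\kappa)\alpha_{k-1}. \tag{3}$$
Set $\psi(u_j)=\hat U(z_j)$. Set $\psi(e)=\xi\varphi^*(e)$ for the other variables of blocks $1,\dots,k$, and $\psi(e)=0$ for later blocks. Since $\sum_j\psi(u_j)=\xi\sum_j\varphi^*(u_j)$, this satisfies every equation except $y_r-2y_{r+1}=0$. The left side of that equation equals $\xi c\,2^{-r}$.

We claim that
$$w^0=\hat U|_S+\sum_e\psi(e)v_e$$
is nonnegative. Only points at which some $v_e$ is negative need checking.

- At $z_j$, we have $w^0(z_j)=0$.
- At any other negative point of $v_{u_j}$, the value of $v_{u_j}$ is $-1$, because both coefficients of $u_j$ in (1) are negative. There $w^0\ge(1-\kappa)r^{-5}-\hat U(Z)\ge0$.
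- At each remaining negative point $x\in S$, we have $P(x)\ge\alpha_{k-1}\mu(x)$. So $w^0(x)=\hat U(x)-\xi\mu(x)\ge0$, by (i) and (3).

The support of $w^0$ lies in $S\setminus Z$, and hence in $L$. By Lemma 2(b), $\hat U-w^0$ has the same line sums as a nonnegative measure of total mass
$$\omega=\hat U(S^c)+\xi c\,2^{-r}.$$
Adding mass $\omega$ at any point of $L$ therefore turns $w^0$ into a weighting. By (F1), its discrepancy from $\hat U$ is at most $\omega\le m^{-3}$.

*Step 3: every nearly optimal weighting abandons $C$.* Let $w$ be $m^{-3}$-optimal, and put $\sigma=w-\hat U$. By Step 2 and (F2), the line sums of $\sigma$ are at most $12r^{-18}$ in absolute value. Take $\varphi$ from Lemma 2(c). Within blocks $1,\dots,k$ we have $D_e\le3r^2$, and each equation has at most $r^2+1$ variables. So both error bounds of the lemma are at most some $\zeta=O(r^{-12})$ there.

If $z_j\notin L$, then $\sigma(z_j)=-\hat U(z_j)$, and so $\varphi(u_j)\ge\hat U(z_j)-\zeta$.

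If $z_j\in L$, then $\varphi(u_j)$ may be negative, but only slightly. By (1) and Lemma 2(a), there is a point $x$ with $v_{u_j}(x)=r^2$. It has $P(x)=r^{-5}$. Since $w(x)\ge0$,
$$r^2\varphi(u_j)\ge\sigma(x)-\zeta\ge-\hat U(x)-\zeta\ge-3r^{-5}.$$
Summing over $j$ and using (i)–(iii),
$$\sum_j\varphi(u_j)\ge\hat U(Z\setminus L)-r^2\zeta-192r^{-6}\ge(\alpha_k-o(1))\,\mu(Z).$$
The first equation of (1) gives $\varphi(y_t)\ge(\alpha_k-o(1))\,c\,r^{-3}$, and $c\,r^{-3}=\varphi^*(y_t)$.

For each $i<t$ we have $|\varphi(y_i)-2\varphi(y_{i+1})|\le3\zeta$. Where the equation was replaced by a pair (1), this follows by subtracting twice the second equation from the first. Thus $\varphi(y_i)-3\zeta\ge2(\varphi(y_{i+1})-3\zeta)$. Iterating, for all $i\le t$,
$$\varphi(y_i)\ge2^{t-i}\big(\varphi(y_t)-3\zeta\big)\ge(\alpha_k-o(1))\,\varphi^*(y_i).$$
Now sum the first bound of Lemma 2(c) over $C$, which has $O(\log r_1)$ points. Using (2) and $\alpha_k\ge1-\epsilon$, we get
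$$w(C)=\hat U(C)+\sigma(C)\le1-(\alpha_k-o(1))\mu(C)+|C|\zeta\le\epsilon+o(1).$$
Finally, $\mathrm{disc}(w,P)\le2m^{-3}+\|\hat U-P\|_1=o(1)$. Lemma 1(b) and (2) give $\mathrm{Err}^P(h_w)\ge1-2\epsilon-o(1)\ge1-3\epsilon$. □

The failure probabilities are summable over $k$. So, for any choice of $n\ge m$ at each sample size, the re-weighting method almost surely has error at least $1-\epsilon$ infinitely often on this one task. On the same task, the error of conservative ERM converges almost surely to $\mathrm{Err}^P(H)\le\epsilon$.

Theorem 1 uses uncapped weights and accurate optimization. The next theorem needs neither. Its asymptotic notation refers to $m\to\infty$ with $d$ and $B$ fixed, uniformly in $n$.

**Theorem 2 (Inadequacy of Caps and Tolerance).** *Let $d\ge2$ be an integer, let $B>2$, and put $\tau=\frac1{20}m^{-1/2-1/(2d)}$. Let $H=H_d$, a class of VC dimension at most $d+1$. For every sufficiently large $m$, there is a task without shift with $\mathrm{Err}^P(H)\le2/B+o(1)$ such that, for every $n\ge m\log^2m$, with probability $1-o(1)$:*

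1. *Some weighting with all $w_i\le B/m$ has $\mathrm{disc}(w,\hat U)=o(\tau)$.*
2. ***Every** weighting with $\mathrm{disc}(w,\hat U)\le2\tau$ has $\mathrm{Err}^P(h_w)\ge1-2/B-o(1)$.*

*Proof.* Use Example 6. The idea is that $L$ covers the columns of $N$ completely and leaves every other column half empty. Weight placed in half-empty columns must then show up as discrepancy on some graph.

We have $m=\Theta(q^d)$ and $\tau=\Theta((qm)^{-1/2})=\Theta(q^{-(d+1)/2})$. With probability $1-o(1)$, all of the following hold.

(i) Each $x\in N$ appears at least $m\nu(x)/B$ times in $L$.

(ii) Each column of $X_q$ outside $N$ contains at most $q/2$ points of $L$.

(iii) $\mathrm{disc}(\hat U,P)=o(\tau)$.

For (i), the expected count is at least $2m\nu(x)/B\ge2m/(Bsq)=\Omega(\log^2q)$. For (ii), the expected count is at most $m/q^{d-1}\le q/16$. Both claims follow from Chernoff and union bounds. For (iii), $H\Delta H$ has at most $(q^d+2)^2$ traces on $X_q$. Each trace, or its complement, has $P$-mass at most $2/q$. Bernstein's inequality gives
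$$\mathrm{disc}(\hat U,P)=O\Big(\sqrt{\tfrac{\log q}{qn}}+\tfrac{\log q}{n}\Big)=O\big(\tau/\sqrt{\log m}\big).$$

To prove part 1, divide the mass $\nu(x)$ equally among the appearances of each $x\in N$ in $L$. By (i), all weights are at most $B/m$. By (iii) and property 4 of Example 6, $\mathrm{disc}(\nu,\hat U)=o(\tau)$.

To prove part 2, let $W=w(f=1)$. Choose an affine function $g$ uniformly at random, and let $Y=\sum_aw(a,g(a))$ be the weight of its graph. The values $g(a)$ are uniform and pairwise independent. Hence $\mathbb E Y=1/q$ and
$$\mathrm{Var}\,Y=\sum_a\Big[\frac1q\sum_bw(a,b)^2-\Big(\frac1q\sum_bw(a,b)\Big)^2\Big].$$
Every bracket is nonnegative. For a column outside $N$, (ii) and the Cauchy–Schwarz inequality give $\big(\sum_bw(a,b)\big)^2\le\frac q2\sum_bw(a,b)^2$. Since $w$ has at most $m$ support points,
$$\mathrm{Var}\,Y\ge\frac1{2q}\sum_{x\notin N}w(x)^2\ge\frac{W^2}{2qm}.$$
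Every graph in $X_q$ has $P$-mass $1/q$, so $\mathrm{disc}(w,P)\ge W/\sqrt{2qm}$. As $q\le8m^{1/d}$,
$$W\le4m^{1/2+1/(2d)}\,\big(2\tau+o(\tau)\big)=\tfrac25+o(1)<\tfrac12 .$$
Therefore $\mathrm{Err}^w(\emptyset)=W<1-W=\mathrm{Err}^w(X)$, and $h_w\ne X$. Every other hypothesis has $P$-mass at most $1/q$. Its error is thus at least $1-P(N)-1/q\ge1-2/B-o(1)$. □

The theorem applies to any rule whose discrepancy is within $\tau$, or within a constant factor, of the best attainable under the cap. The rule may even inspect the labels.

It also covers vanishing norm penalties. The weighting in part 1 has $\|w\|_2\le\sqrt{B/m}$. So any minimizer of $\mathrm{disc}(w,\hat U)+\lambda\|w\|_2$ falls under part 2 whenever $0\le\lambda\le m^{-1/(2d)}/(20\sqrt B)$. In particular, every schedule $\lambda=m^{-a}$ with $a>0$ fails for some VC class.

## 6 Conclusion

We have shown that discrepancy-minimizing re-weighting can turn an easy supervised learning problem into one on which ERM is almost always wrong. Consequently, the guarantees for this method cannot be rescued by any relatedness assumption that admits all pairs of identical distributions. This remains true when the assumption is combined with an arbitrarily small positive bound on $\lambda_H$. In particular, the three assumptions studied in (Ben-David et al., 2010), which together suffice for conservative ERM, do not suffice for re-weighting.

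Three questions remain open. We do not know whether such a failure occurs for general linear classifiers in a fixed dimension. We do not know whether Theorem 2 holds when $n=m$. Finally, Theorem 1 gives failure along a sparse sequence of sample sizes, and it would be interesting to find one task on which the method fails at all large sample sizes.
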